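# The Limits of Bayesian Learning in Normal Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jordan proved that myopic Bayesian players with independent, privately known payoffs learn Nash equilibrium in every game if the prior densities are bounded above and away from zero. This paper determines where forecasts can converge when the densities are unrestricted. In almost every game, a mixed strategy profile is a possible limit if and only if each player who has a unique best reply to it plays that reply with probability one. The prior, which depends on the game and the profile, can be infinitely differentiable and positive almost everywhere. Consequently, a generic two-player game is learned under all almost everywhere positive densities if and only if it is 2×2 or has a dominant strategy. In every other generic two-player game, some smooth prior leads to a non-Nash limit however equilibria are selected along the way. Real analytic densities, in contrast, learn every game. When each player has at least three strategies, the dividing line among strongly log-convex Denjoy–Carleman classes is quasianalyticity.

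## 1. Introduction

A player who knows only his own payoffs must infer from past play what the others will do. In the model of Jordan (1990), payoff functions are drawn independently from a common prior, and each period's play is a Bayesian Nash equilibrium for the current posterior. Jordan proves that the resulting forecasts approach the set of Nash equilibria with prior probability one (his Theorem 3.2). They do so in *every* game if the prior densities are bounded above and away from zero (his Theorem 3.8). The second theorem is what allows the process to be read as a learning rule for a given game. We ask how much of it is owed to Bayesian reasoning and how much to the prior.

The closest earlier result is Jordan's Example 3.11. There one player's payoffs are common knowledge, and alternating between different Bayesian equilibria produces a non-Nash cluster point. Jordan suggests that an absolutely continuous example may exist. Later work obtained exponential rates near regular equilibria under nearly uniform priors (Jordan (1992)), and almost sure results for patient players and more general beliefs (Jordan (1995), Nyarko (1994, 1998)). That full support need not ensure Bayesian consistency goes back to Freedman (1963), for infinite-dimensional parameters. Fudenberg and He (2026) give full-support counterexamples for bandits and steady-state learning, where the cause is insufficient experimentation. Here the parameter is finite-dimensional and all play is observed. I know of no earlier description of the possible limits of Jordan's process.

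Call a player *tied* at a profile if he has at least two pure best replies to it. Our main result, Theorem 3.4, says that in almost every game a profile is a limit of forecasts, for some prior with densities, exactly when every player is either tied or playing his best reply. Nothing is required of a tied player's strategy. It may give all its weight to strictly dominated strategies.

The priors that we construct are infinitely differentiable and have the same null sets as Lebesgue measure, so they confirm Jordan's suggestion. The failure need not come from equilibrium selection. If all players are tied and one of them mixes over at least three strategies, the Bayesian equilibrium can be made unique in every period of the path. Corollary 3.5 then identifies the generic two-player games that are learned whatever the (almost everywhere positive) densities. In Example 3.6, a dominance solvable game, the players never once play the equilibrium. Each of these priors is built for a particular game, and by Jordan's first theorem it still learns almost every game.

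Vanishing of the density is not in itself the obstacle. Theorem 4.3 extends Jordan's second theorem to all real analytic densities, whatever their zeros, and more generally to quasianalytic ones. It also shows that quasianalyticity is the exact threshold when each player has at least three strategies.

Section 2 sets out the model. Section 3 characterizes the limits, Section 4 treats the regularity threshold, and Section 5 concludes.

## 2. Forecasts and Ties

**2.1 Definitions:** There are $n\ge2$ players. Player $p$ has a finite set $S_p$ of $k_p\ge 2$ strategies. Let $S=\prod_pS_p$ and $d=\#S$. A *type* is a payoff function in the Euclidean unit ball $B\subset R^S$, and a *game* is an element $\pi=(\pi_p)_p$ of $B^n$. Lebesgue measure $m$ is scaled so that $m(B)=1$.

A *profile* $\rho=(\rho_p)_p$ consists of one mixed strategy for each player, and $\|\cdot\|$ is the $\ell_1$ norm on $\prod_pR^{S_p}$. If $x$ is a type of player $p$, then $x(b,\rho)$ is his expected payoff from $b\in S_p$ against $\rho_{-p}$. Best replies are always pure. For $x,y\in B$,

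$$|x(b,\rho)-x(b,\rho')|\le\|\rho-\rho'\|,\qquad |x(b,\rho)-y(b,\rho)|\le|x-y|.\tag{1}$$

For $a\ne b$, the linear function $x\mapsto x(a,\rho)-x(b,\rho)$ has norm at least $d^{-1/2}$. Hence there is a constant $K$, depending only on $S$, such that

$$m\{x\in B:|x(a,\rho)-x(b,\rho)|\le u\}\le Ku\quad\text{for all }u\ge0.\tag{2}$$

A *prior* is a product $\mu=\prod_p\mu_p$ of probability measures on $B$ with densities $f_p$. It is *smooth* if each $f_p$ is the restriction of a $C^\infty$ function and is positive on $B$ outside finitely many hyperplanes.

**2.2 Bayesian Strategy Processes:** By (2), almost every type has a unique best reply to a given profile. Jordan's process therefore takes the following recursive form (see his Proposition 3.6). At the start of period $t$, player $p$'s type is known to lie in a compact convex *cell* $C_p^t$, with $C_p^1=B$. The *forecast* $\sigma^t$ is a profile satisfying

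$$\sigma^t_p(b)=\frac{\mu_p\{x\in C^t_p: b\text{ is a best reply to }\sigma^t\}}{\mu_p(C_p^t)}\quad\text{for all }p,b.\tag{3}$$

A pure profile $s^t$ is then observed, and $C_p^{t+1}$ consists of the types in $C_p^t$ for which $s_p^t$ is a best reply to $\sigma^t$. The right side of (3) is continuous in $\sigma^t$, so Brouwer's theorem provides a solution. A *Bayesian strategy process* (BSP) is a choice of a solution after every history of positive probability.

A sequence $(s^t)$ is a *path* of $\pi$ if the pair lies in the support of the joint distribution of games and plays. Equivalently, $\mu_p(U\cap C_p^t)>0$ for every $p$, every $t$ and every neighborhood $U$ of $\pi_p$. In particular $\pi_p\in C_p^t$. A prior *learns* $\pi$ if, for every BSP and every path of $\pi$, all cluster points of the forecasts are Nash equilibria of $\pi$.

Since $\sigma_p^t(s_p^t)=\mu_p(C_p^{t+1})/\mu_p(C_p^t)$, we have

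$$\inf_t\mu_p(C_p^t)>0\quad\text{implies}\quad\sigma_p^t(s_p^t)\to1.\tag{4}$$

**2.3 Lemma:** Suppose that, along a path of $\pi$, the strategy $a$ is the unique best reply of $\pi_p$ to every cluster point of the forecasts. Then $\sigma^t_p(a)\to1$.

**Proof:** By compactness there are a neighborhood $U$ of $\pi_p$ and a date $t_0$ such that $a$ is the unique best reply of every $x\in U$ to $\sigma^t$ for all $t\ge t_0$. For these $t$ we have $s_p^t=a$ and $C_p^t\supset U\cap C_p^{t_0}$. Apply (4). ∎

**2.4 Definitions:** Fix a game $\pi$ and a profile $\sigma$. Let $T_p$ be the set of best replies of $\pi_p$ to $\sigma$. Player $p$ is *tied* if $\#T_p\ge2$. Let $V_p$ consist of the vectors in $R^{S_p}$ that sum to zero and vanish off the support of $\sigma_p$, and let $V=\prod_pV_p$. For $\xi\in V$ put

$$L_{p,b}(\xi)=\frac{d}{d\varepsilon}\pi_p(b,\sigma+\varepsilon\xi)\Big|_{\varepsilon=0}.$$

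This does not depend on $\xi_p$. We call $\sigma$ *transversal* for $\pi$ if, for each $p$, the linear functions $L_{p,b}$, $b\in T_p$, are distinct.

**2.5 Remarks:** In almost every game, every profile is transversal. To see this, fix $p$, strategies $a\ne b$, and the supports of the other players' strategies. A failure of transversality for these data makes zero a critical value of $\rho\mapsto\pi_p(a,\rho)-\pi_p(b,\rho)$ on the manifold of profiles with those supports. The critical values form a null set by Sard's theorem, and adding a constant to $\pi_p(a,\cdot)$ translates this set. Fubini's theorem completes the argument.

With two players, it is enough that no player is indifferent between two strategies against a pure strategy. The payoff difference is then affine and nonzero at the vertices, so it is nonconstant on any face where it has a zero.

## 3. Convergence to Nonequilibrium Profiles

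Lemma 2.3 leaves a tied player's limit strategy unrestricted, and this Section shows that no further restriction exists. We let the forecasts approach $\sigma$ from alternate sides, so that a tied player alternates between two best replies. His cell then shrinks toward a hyperplane. Inside it we place *decoys*: types that imitate him until a given period and then do something else. The weights of the decoys determine the forecasts. If the decoys play a zero-sum game among themselves, they also exclude every other Bayesian equilibrium.

**3.1 Definitions:** Let $\sigma$ be transversal. Write $I$ for the set of tied players and $J$ for the rest. A *direction* is a vector $\xi\in V$ such that, for each $p$, the numbers $L_{p,b}(\xi)$, $b\in T_p$, are distinct. Directions form an open dense subset of $V$.

Given a direction, let $a_p^+$ and $a_p^-$ be the maximizer and minimizer of $L_{p,b}(\xi)$ over $T_p$. For $p\in J$ both equal the unique best reply $a_p$. Put $a_p^t=a_p^+$ for even $t$ and $a_p^t=a_p^-$ for odd $t$.

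For $p\in I$, let $G_p$ be the open convex cone of vectors in $R^{S_p}$ whose unique largest coordinate is at $a_p^+$ and whose unique smallest coordinate is at $a_p^-$. For $p\in J$, let $G_p=\{0\}$. The direction is *balanced* if $J=\emptyset$ and $\xi\cdot g=0$ for some $g\in\prod_pG_p$.

**3.2 Lemma:** Let $\sigma$ be transversal.

(i) For every direction $\xi$ there is a block matrix $A=(A_{pq})$, with $A_{pp}=0$, such that $A\xi\in\prod_pG_p$. If $\xi$ is balanced, $A$ can be taken skew-symmetric.

(ii) If all players are tied and some $\sigma_p$ has at least three strategies in its support, a balanced direction exists.

**Proof:** If $p\in I$, then $\xi_q\ne0$ for some $q\ne p$. The block $A_{pq}$ can send $\xi_q$ to any vector, which gives the first assertion of (i).

If $\xi$ is balanced, then $J=\emptyset$, so at least two of the $\xi_p$ are nonzero. Suppose $u$ is orthogonal to $A\xi$ for every skew-symmetric $A$ with zero diagonal blocks. Varying one pair of blocks gives $u_p\xi_q^{\top}=\xi_pu_q^{\top}$ for all $p\ne q$, and this forces $u$ to be a multiple of $\xi$. Thus every $g$ orthogonal to $\xi$ has the form $A\xi$.

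For (ii), let player 1 have the large support. Start from any direction and any $g_1\in G_1$. Since $\dim V_1\ge2$, we can replace $\xi_1$ by a nonzero vector of $V_1$ orthogonal to $g_1$. This does not change $a_1^\pm$. Since $G_1$ is open, the linear function defined by $\xi_1$ takes both signs on it. This property and $a_1^\pm$ survive small perturbations of $\xi$, so we may again assume that $\xi$ is a direction. A linear function taking both signs on a convex cone takes every real value there. Hence any choice of the other $g_p$ can be offset by a choice of $g_1$. ∎

**3.3 Proposition:** Let $\sigma$ be transversal for $\pi$, with $\sigma_p(a_p)=1$ for every $p\in J$, and let $\xi$ be a direction. There are a smooth prior and a BSP under which $(a^t)$ is the only path of $\pi$ and the forecasts along it converge to $\sigma$. If $\xi$ is balanced, the prior can be chosen so that this holds under every BSP.

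**Proof:** *Step 1: The true types.* Take $A$ from Lemma 3.2, skew-symmetric in the balanced case, and put $g=A\xi$. Identify pure profiles with profiles of unit vectors. Rescale $A$ so that

$$|(A(s-\sigma))_p(b)|+|g_p(b)|\le \frac1{4\sqrt d}\quad\text{for all }s\in S\text{ and all }p,b.$$

Choose $0<c<1/(4\sqrt d)$ so small that, for each $p\in I$:

- the largest and smallest coordinates of $g_p$ each differ from every other coordinate by at least $2c$;
- the numbers $L_{p,b}(\xi)$, $b\in T_p$, are at least $c$ apart.

For a small $r\in(0,1)$ define

$$r_t=r/t,\qquad\varepsilon_t=(-1)^tr_t,\qquad\gamma_t=c(r_t-r_{t+1}).$$

The $\gamma_t$ decrease. If $r$ is small, each $\sigma+\varepsilon_t\xi$ is a profile. Call a profile $\rho$ *$t$-close* if $\|\rho-\sigma-\varepsilon_t\xi\|\le\gamma_t/16$. Against such a profile, $\pi_p(b,\rho)$ differs from $\pi_p(b,\sigma)+\varepsilon_tL_{p,b}(\xi)$ by at most $cr_t/16+O(r_t^2)$. We can therefore fix $r$ so small that

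(A) $a_p^t$ is the unique best reply of $\pi_p$ to every $t$-close profile.

*Step 2: The decoys.* Fix $p\in I$, and suppress it where possible. For $t\ge1$ and $b\ne a_p^t$, define

$$y_{t,b}(s)=(A(s-\sigma))_p(s_p)-\varepsilon_tg_p(s_p)+\gamma_t1_{\{s_p=b\}}.$$

Then $|y_{t,b}|\le1/2$. Since $A_{pp}=0$, the vector of expected payoffs of this type is

$$y_{t,b}(\cdot,\rho)=(A(\rho-\sigma))_p-\varepsilon_tg_p+\gamma_te_b,\tag{5}$$

where $e_b$ is a unit vector. At $\rho=\sigma+\varepsilon_\tau\xi$ this equals $(\varepsilon_\tau-\varepsilon_t)g_p+\gamma_te_b$.

If $\tau=t$, strategy $b$ leads all others by $\gamma_t$. If $\tau<t$, then $\varepsilon_\tau-\varepsilon_t$ has the sign of $\varepsilon_\tau$ and absolute value at least $r_\tau-r_{\tau+1}$. So $a_p^\tau$ leads by at least $2\gamma_\tau-\gamma_t\ge\gamma_\tau$.

Let $U_{t,b}\subset B$ be the open ball of radius $\gamma_t/16$ about $y_{t,b}$. From (1) we obtain:

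(B) Let $x\in U_{t,b}$ and $\tau\le t$. Against every $\tau$-close profile, one strategy of $x$ leads all others by at least $3\gamma_\tau/4$. It is $a_p^\tau$ if $\tau<t$, and $b$ if $\tau=t$.

*Step 3: The intended forecasts.* Choose a nonincreasing sequence with $0<\eta_t\le\gamma_t/(32n)$. For $p\in I$ define

$$\sigma_p^t=(1-\eta_t)(\sigma_p+\varepsilon_t\xi_p)+\frac{\eta_t}{k_p}(1,\dots,1),\qquad Q_p^1=1,\qquad Q_p^{t+1}=Q_p^t\,\sigma_p^t(a_p^t).$$

A profile with these components for $p\in I$, and with $\rho_p(a_p)\ge1-\eta_t$ for $p\in J$, is $t$-close. Also $Q_p^{t+2}/Q_p^t\to\sigma_p(a_p^+)\sigma_p(a_p^-)\le1/4$, so $Q_p^t$ tends to zero geometrically. Choose numbers $\theta_t>0$ with

$$\theta_t\le\eta_t/2,\qquad\theta_t<Q_p^t\eta_t/k_p\quad(p\in I).\tag{6}$$

Step 7 will impose one more upper bound on $\theta_t$.

*Step 4: A background density.* For each player $p$, let $H_p$ be the union of the hyperplanes $\{x:x(a,\sigma)=x(b,\sigma)\}$ over $a\ne b$. Put

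$$Z_p^t=\{x\in B:|x(a,\sigma)-x(b,\sigma)|\le6(\|\xi\|+1)/t\ \text{ for some }a\ne b\}.$$

Then $Z_p^1=Z_p^2=B$. A $\tau$-close profile is within $(\|\xi\|+1)/\tau$ of $\sigma$, so (1) gives:

(C) Let $t\ge3$ and $\tau,\tau'\ge t-2$. If $x\in B$ has best replies $a\ne b$ to a $\tau$-close and a $\tau'$-close profile respectively, then $x\in Z_p^t$.

A *bump* is a nonnegative, compactly supported $C^\infty$ function with integral one. Take bumps $\psi_1,\psi_2,\dots$ with supports disjoint from $H_p$, such that the sets $\{\psi_j>0\}$ cover $B\setminus H_p$. Each support meets only finitely many of the $Z_p^t$. We can thus choose $\lambda_j>0$ so that $\lambda_j\|\psi_j\|_{C^j}\le2^{-j}$, and so that $\lambda_j\psi_j\le2^{-j}\theta_t$ whenever the support of $\psi_j$ meets $Z_p^t$. The function $h_p=\sum_j\lambda_j\psi_j$ is $C^\infty$ and positive on $B\setminus H_p$, and

$$h_p\le\theta_t\ \text{ on }Z_p^t.\tag{7}$$

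*Step 5: Players who are not tied.* For $p\in J$, let $\beta_p$ be a bump supported in the set of types for which $a_p$ is strictly dominant. Put $f_p=h_p+(1-\int_Bh_p\,dm)\beta_p$.

We define the forecasts of these players recursively along the history $(a^t)$. Suppose that $\sigma^\tau$ is defined and $\tau$-close for each $\tau<t$. This determines the cells $C_p^t$. For $p\in J$ the cell contains the support of $\beta_p$, so its mass is at least $1-\theta_1\ge1/2$.

Consider a type in this cell that has a best reply other than $a_p$ to some $t$-close profile. It lies outside the support of $\beta_p$. It also lies in $Z_p^t$, by (C) if $t\ge3$ and trivially otherwise. By (6) and (7), such types have conditional probability at most $\eta_t$.

Hold the components $\sigma_p^t$, $p\in I$, fixed. The right side of (3), for the players in $J$, then maps the set $\{(\rho_p)_{p\in J}:\rho_p(a_p)\ge1-\eta_t\text{ for all }p\in J\}$ into itself. A fixed point completes $\sigma^t$ to a $t$-close profile that satisfies (3) for every $p\in J$. The densities of the tied players have not been used.

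*Step 6: Tied players.* Let $p\in I$. Since $a_p^t$ alternates, (C) gives $C_p^t\subset Z_p^t$. Hence $\bigcap_tC_p^t\subset H_p$, which is a null set. The sets

$$P_{t,b}=\{x\in C_p^t:b\text{ is a best reply to }\sigma^t\},\qquad t\ge1,\ b\ne a_p^t,$$

therefore partition $B$ up to null sets. By (B), $U_{t,b}\subset P_{t,b}$. Let $\beta_{t,b}$ be a copy of a fixed bump, rescaled to fit in $U_{t,b}$. Define

$$w_{t,b}=Q_p^t\sigma_p^t(b)-\int_{P_{t,b}}h_p\,dm,\qquad f_p=h_p+\sum_{t,b}w_{t,b}\beta_{t,b}.\tag{8}$$

The weights are positive by (6) and (7). They decay geometrically, while each $C^k$ norm of $\beta_{t,b}$ grows only polynomially in $t$. So $f_p$ is $C^\infty$.

By construction $\mu_p(P_{t,b})=Q_p^t\sigma_p^t(b)$. Summing over $b\ne a_p^t$ gives $Q_p^t-Q_p^{t+1}$, and summing over periods gives $\mu_p(C_p^t)=Q_p^t$. Thus $\mu_p$ is a probability measure, and (3) holds for $p$.

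Select the solutions $\sigma^t$ along $(a^t)$ and arbitrary solutions elsewhere. By (A), each $C_p^t$ contains a neighborhood of $\pi_p$ in $B$. Since $f_p>0$ almost everywhere, $(a^t)$ is a path of $\pi$. By (A) it is the only one. Finally, $\sigma^t\to\sigma$ because $\sigma^t$ is $t$-close.

*Step 7: Uniqueness.* Now let $J=\emptyset$ and let $A$ be skew-symmetric. Fix $t$, let $\rho$ be any solution of (3) for the cells $C_p^t$, and put $u=\rho-\sigma^t$. Let $\nu_p$ be $\mu_p$ conditioned on $C_p^t$. For almost every $x$, let $b(x)$ and $b'(x)$ be its best replies to $\sigma^t$ and to $\rho$. Then $u_p=\int(e_{b'(x)}-e_{b(x)})\,d\nu_p$, so

$$0=u\cdot Au=\sum_p\int\big[(Au)_p(b'(x))-(Au)_p(b(x))\big]\,d\nu_p.\tag{9}$$

Split each $\nu_p$ into the part coming from the decoy bumps and the part coming from $h_p$. Let $\alpha_1$ and $\alpha_2$ be the masses that these two parts give to $\{b'\ne b\}$, summed over players. Then $\|u\|\le2(\alpha_1+\alpha_2)$.

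By (B), the decoy balls that meet $C_p^t$ belong to periods $t$ and later. Let $x$ lie in such a ball, with center $y$, and suppose that $b'=b'(x)$ differs from $b=b(x)$. Then (1) and (B) give

$$y(b',\rho)-y(b,\rho)\ge-\gamma_t/8,\qquad y(b',\sigma^t)-y(b,\sigma^t)\le-3\gamma_t/4.$$

Subtracting and using (5), we find that the integrand in (9) is at least $\gamma_t/2$ at $x$. Everywhere the integrand is at least $-K_1$, for a constant $K_1$ depending only on $A$ and $S$. Hence $\alpha_1\le2K_1\alpha_2/\gamma_t$.

Every type with $b'\ne b$ satisfies $|x(b,\sigma^t)-x(b',\sigma^t)|\le2\|u\|$. By (2) and (7), $\alpha_2\le K_2\|u\|\theta_t/\min_pQ_p^t$, with $K_2$ depending only on $S$. Altogether,

$$\|u\|\le\frac{K_3\,\theta_t}{\gamma_t\min_pQ_p^t}\,\|u\|,$$

where $K_3$ depends only on $A$ and $S$. In Step 3, choose $\theta_t$ so small that this fraction is less than one. Then $u=0$. By induction on $t$, every BSP has the forecasts $\sigma^t$ along $(a^t)$. ∎

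**3.4 Theorem:** Let $\sigma$ be transversal for $\pi$, as every profile is in almost every game. The following are equivalent.

(i) For some prior and some BSP, the forecasts along a path of $\pi$ converge to $\sigma$.

(ii) Every player who is not tied at $\sigma$ plays his best reply with probability one.

(iii) Statement (i) holds with a smooth prior.

If all players are tied and some $\sigma_p$ has at least three strategies in its support, there is a smooth prior such that, under every BSP, $\pi$ has exactly one path and the forecasts along it converge to $\sigma$.

**Proof:** Lemma 2.3 shows that (i) implies (ii). Proposition 3.3 shows that (ii) implies (iii), which implies (i). The last assertion follows from Lemma 3.2 (ii) and Proposition 3.3. ∎

Call a two-player game *generic* if no player is indifferent between two strategies against a pure strategy, and no player has three best replies to a mixture of two strategies. Almost every two-player game is generic.

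**3.5 Corollary:** Let $\pi$ be a generic two-player game. If $\pi$ is $2\times2$, or some player has a strictly dominant strategy, then every prior with almost everywhere positive densities learns $\pi$. Otherwise there are a smooth prior and a non-Nash profile $\sigma$ such that, under every BSP, the forecasts along the path of $\pi$ converge to $\sigma$.

**Proof:** If a player has a strictly dominant strategy, apply Lemma 2.3 first to him and then to his opponent, whose best reply to it is unique.

Suppose next that $\pi$ is $2\times2$ and that a subsequence of forecasts converges to a non-Nash profile $\sigma$. Say player 1 strictly prefers $a$ to $a'$ against $\sigma_2$, and $\sigma_1(a')>0$. Let $v(x)=(x(a,s)-x(a',s))_{s\in S_2}\in R^2$. Then $C_1^t=B\cap v^{-1}(\Gamma^t)$, where the $\Gamma^t$ are decreasing closed convex cones. Their intersection $\Gamma$ contains $v(\pi_1)$.

For large $t$ in the subsequence, $a$ is strictly optimal for $\pi_1$ and is played. So $\Gamma$ does not contain $-v(\pi_1)$. For the same $t$ we have $\sigma_1^t(a')>0$, so $\Gamma^t$ contains a unit vector $z^t$ with $z^t\cdot\sigma_2^t\le0$. A cluster point $z$ of these vectors lies in $\Gamma$ and satisfies $z\cdot\sigma_2\le0<v(\pi_1)\cdot\sigma_2$. Hence $z$ and $v(\pi_1)$ are linearly independent, and $\Gamma$ has interior. Thus $\inf_t\mu_1(C_1^t)>0$, and (4) contradicts $\sigma_1(a')>0$.

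In the remaining case, say $k_1\ge3$ and nobody has a strictly dominant strategy. Player 1 has different best replies to two pure strategies of player 2. At some mixture of these two, his best reply changes from one strategy to another, and by genericity there is no third best reply at that point. The payoff difference between the two replies takes both signs at nearby completely mixed strategies. So there is a completely mixed $\sigma_2$ to which player 1 has exactly two best replies.

Likewise there is a completely mixed $\sigma_1$ at which player 2 is tied. The profile $\sigma$ is not Nash, since $k_1\ge3$. It is transversal by Remarks 2.5, and the last assertion of Theorem 3.4 applies. ∎

In a uniformly drawn $k\times k$ game, the probability that some player has a dominant strategy is at most $2k^{1-k}$. So the second alternative of the Corollary is the typical one.

**3.6 Example:** Consider the following game, rescaled to lie in $B^2$.

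| | Left | Right |
|---|---|---|
| **Top** | 1, 1 | 0, 0 |
| **Middle** | 0, 1 | 1, 0 |
| **Bottom** | −1, 0 | −1, 2 |

Strict dominance eliminates Bottom, then Right, then Middle, which leaves (Top, Left). Both players are tied at $\sigma=((\frac13,\frac13,\frac13),(\frac12,\frac12))$. The direction $\xi=((-1,-1,2),(1,-1))$ has $a^+=$ (Top, Right) and $a^-=$ (Middle, Left). It is balanced by $g=((1,-1,\frac12),(0,1))$.

By Proposition 3.3, there is a smooth prior under which, for every BSP, play alternates forever between (Middle, Left) and (Top, Right). The unique equilibrium is never played. Bottom is never played either, yet its forecast probability tends to $1/3$.

Smooth priors satisfy Jordan's upper bound on the densities, so the lower bound cannot simply be dropped. The same is true of the upper bound.

**3.7 Proposition:** Let $\sigma$ be completely mixed and transversal for $\pi$, with every player tied. There is a prior whose densities are bounded away from zero, each being $C^\infty$ except at one point, and a BSP under which the forecasts along the path of $\pi$ converge to $\sigma$.

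**Proof:** Let $\lambda=\frac12\min_{p,b}\sigma_p(b)$. Repeat Steps 1–3 with $r_t=r\lambda^t$ and $\eta_t=0$, taking $r$ so small that $\sigma_p^t(b)\ge\lambda$ always. Assertions (A) and (B) hold as before, and $Q_p^t\sigma_p^t(b)\ge\lambda^t$.

For $t\ge3$, every $x\in C_p^t$ satisfies $|x(a_p^+,\sigma)-x(a_p^-,\sigma)|\le2\|\xi\|r_{t-2}$. By (2), there is a constant $K$ with $m(C_p^t)\le K\lambda^t$ for all $t$. Now carry out Step 6 with $h_p$ equal to the constant $1/(2K)$. The weights in (8) are positive, so (3) holds as before. The balls $U_{t,b}$ accumulate at a single point, and $f_p$ is $C^\infty$ elsewhere. ∎

## 4. Priors That Learn Every Game

The decoys can outweigh the types near the truth because the background density is flat on a hyperplane. This Section shows that a class of densities with no flat functions restores convergence in every game. The key property is that the maximum of the density on a convex set is comparable to its average there, uniformly over all convex sets.

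**4.1 Definitions:** Let $1\le M_0\le M_1\le\cdots$ be *strongly log-convex*, meaning that $M_j/j!$ is log-convex. The *Denjoy–Carleman class* $\mathcal C_M$ consists of the $C^\infty$ functions $f$ on a neighborhood of $B$ that satisfy $|\partial^\alpha f|\le R^{|\alpha|+1}M_{|\alpha|}$ there, for some $R$ and all multi-indices $\alpha$. The class is *quasianalytic* if $\sum_jM_j/M_{j+1}=\infty$. The choice $M_j=j!$ gives the real analytic functions, which form a quasianalytic class.

We use the theorem of Rolin, Speissegger and Wilkie (2003). For a quasianalytic $M$ as above, it provides a polynomially bounded o-minimal expansion of the real field in which every function satisfying these bounds near a compact box is definable on that box. Covering $B$ by small boxes shows that each $f\in\mathcal C_M$ is definable on $B$. Polynomial boundedness implies that a positive definable function of $e\in(0,e_0)$ exceeds $e^N$ for some integer $N$ and all small $e$. We also use curve selection and the monotonicity theorem (van den Dries (1998)).

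The next Lemma is an inequality of Remez type. For analytic functions such inequalities are due to Brudnyi (1999). For quasianalytic functions see Nazarov, Sodin and Volberg (2004) and Rainer (2026). We give a short proof of the uniform version needed here.

**4.2 Lemma:** Let $\mathcal C_M$ be quasianalytic, and let $f\in\mathcal C_M$ be nonnegative on $B$. There is $\kappa>0$ such that $\int_Cf\,dm\ge\kappa\,m(C)\max_Cf$ for every compact convex $C\subset B$.

**Proof:** For $z=(x,y)\in B\times B$ and $u\in[0,1]$, put $F(u,z)=f((1-u)x+uy)$. Define

$$N_0(z)=\max_u|F(u,z)|,\qquad N_1(z)=\max_u|\partial_uF(u,z)|.$$

Both functions are definable, and $N_0(z)=0$ implies $N_1(z)=0$. We claim that $N_1\le KN_0$ for some $K\ge1$.

Suppose not. Curve selection gives a definable curve $z(e)\to z_0$, as $e\downarrow0$, on which $N_0>0$ and $N_1/N_0\to\infty$. The curve is not eventually constant, so by the monotonicity theorem we may parametrize it by $e=|z(e)-z_0|$. Then $N_0(z(e))\ge e^N$ for some $N$ and all small $e$.

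Expand $F$ in $z$ about $z_0$ to order $N$. The remainder at $z(e)$ has norm $O(e^{N+1})=o(N_0(z(e)))$ in $C^1[0,1]$. The Taylor polynomial, as a function of $u$, lies in the span of the finitely many functions $\partial_z^\alpha F(\cdot,z_0)$ with $|\alpha|\le N$. On this finite-dimensional space the $C^1$ norm and the supremum norm are equivalent. Hence $N_1/N_0$ stays bounded along the curve, which is a contradiction.

Now let $x_0$ maximize $f$ on $C$. Applying the claim to segments that start at $x_0$ gives $f\ge f(x_0)/2$ on $x_0+(C-x_0)/(2K)$. Take $\kappa=\frac12(2K)^{-d}$. ∎

**4.3 Theorem:** Let $M$ be as in 4.1.

(i) Suppose that $\mathcal C_M$ is quasianalytic, and that each prior density lies between two positive constant multiples of a function in $\mathcal C_M$. Then the prior learns every game.

(ii) Suppose that $\mathcal C_M$ is not quasianalytic, and that each player has at least three strategies. Then there are a game and a smooth prior with densities in $\mathcal C_M$ such that, under every BSP, the forecasts along the game's path converge to a non-Nash profile.

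**Proof:** (i) By Lemma 4.2 there is a constant $K$ such that, for every cell $C$ of player $p$ and every Borel set $E\subset C$,

$$\mu_p(E)/\mu_p(C)\le K\,m(E)/m(C).\tag{10}$$

The rest is the cone argument from Jordan's proof of his Theorem 3.8. Let $\sigma^{t_i}\to\sigma$ along a path of $\pi$. Passing to a subsequence, we may assume that player $p$ plays the same strategy $a$ at all the dates $t_i$. Then $a$ is a best reply of $\pi_p$ to $\sigma$. Let $b$ be a strictly worse reply, and put $\delta_i(x)=x(a,\sigma^{t_i})-x(b,\sigma^{t_i})$.

There is $c>0$ such that $\delta_i(\pi_p)\ge c$ for large $i$. On $C=C_p^{t_i}$ we have $\delta_{i-1}\ge0$, and therefore $\delta_i\ge-e_i$, where $e_i=2\|\sigma^{t_i}-\sigma^{t_{i-1}}\|\to0$. For $0<\lambda<c/(c+e_i)$, the set $\pi_p+\lambda(C-\pi_p)$ lies in $C\cap\{\delta_i>0\}$, where $b$ is not a best reply. By (10),

$$\sigma_p^{t_i}(b)\le K\big[1-(c/(c+e_i))^d\big]\to0.$$

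Thus $\sigma$ is a Nash equilibrium.

(ii) Put $\|f\|_M=\sup_{\alpha,x}|\partial^\alpha f(x)|/(2^{|\alpha|}M_{|\alpha|})$. We first show that every ball contains the support of a bump of finite norm.

For any positive, nonincreasing, summable sequence $(\ell_j)_{j\ge0}$, there is a bump $\psi$ on the line, supported in $[0,\sum_j\ell_j]$, with $|\psi^{(k)}|\le2^k/(\ell_0\cdots\ell_k)$ (Hörmander (1983), Theorem 1.3.5). Take $\ell_0=\ell$ and $\ell_j=\min(\ell,M_{j-1}/M_j)$ for $j\ge1$. The sum of these numbers tends to zero with $\ell$, and $|\psi^{(k)}|$ is at most a constant times $2^kM_k$. Log-convexity gives $\prod_iM_{\alpha_i}\le M_0^{d-1}M_{|\alpha|}$, so normalized products of translates of $\psi$ are the required bumps.

Number the strategies $1,2,3,\dots$, and index the players modulo $n$. Up to a common scale factor, let player $p$ receive

- $0$ from strategy 3;
- $\chi_p(1_{\{s_{p+1}=1\}}-1_{\{s_{p+1}=2\}})$ from strategy 2, where $\chi_1=1$ and $\chi_p=-1$ for $p\ne1$;
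- $-2$ from every other strategy.

Let $\sigma_p$ put probability $1/2$ on each of strategies 1 and 2. This profile is not Nash, and $T_p=\{2,3\}$ for all $p$.

The vector $\xi$ with $\xi_p=e_1-e_2$ is a direction. It has $a_1^+=2$, and $a_p^-=2$ for $p\ne1$. So $\xi_1\cdot g_1<0$ on $G_1$, while $\xi_p\cdot g_p>0$ on the other $G_p$. Rescaling $g_1$ shows that $\xi$ is balanced.

Apply the construction of Proposition 3.3, using bumps of finite norm throughout. The balls $U_{t,b}$ do not depend on $(\eta_t)$. We may therefore choose the $\beta_{t,b}$ first, and then require that $\eta_t\|\beta_{t+2,b}\|_M\le2^{-t}$ for all players and all $b$.

In one of the periods $t$ and $t+1$, player $p$ plays strategy 3, whose forecast probability is then at most $\eta_t$. Hence $w_{t+2,b}\le Q_p^{t+2}\le\eta_t$. In Step 4, require also that $\lambda_j\|\psi_j\|_M\le2^{-j}$. Both series defining $f_p$ then converge in $\|\cdot\|_M$, so $f_p\in\mathcal C_M$. The rest of the proof of Proposition 3.3 is unchanged. ∎

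**4.4 Remarks:** With constant functions, part (i) is Jordan's Theorem 3.8. It also covers all polynomial densities, including those that vanish on the hyperplanes $H_p$. For the sequences $M_j=j!\,(\log(j+e))^{\zeta j}$ with $\zeta\ge0$, and at least three strategies per player, all priors with densities in $\mathcal C_M$ learn every game if and only if $\zeta\le1$.

## 5. Conclusion

In almost every game, Bayesian updating with otherwise unrestricted densities places just one restriction on a limit of forecasts: a player with a unique best reply must be expected to play it. Nash equilibrium also requires that the strategy of a tied player be supported on his best replies. That requirement has to come from the prior. Full support and infinite differentiability do not supply it, whereas Jordan's uniformity condition does, and so does quasianalyticity.

Theorem 3.4 describes the limits of convergent forecasts. It does not describe the possible cluster sets of forecasts that fail to converge. That description would be the natural route to extending Corollary 3.5 to three or more players.
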